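\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathrsfs,amssymb,amsmath,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathscr X}
\newcommand{\dd}{\mathrm d}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\m}{\mathrm m}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{How Agents' Preferences Create and Destroy Exact Controllability in Mean-Field Type Linear Game-Based Control Systems}
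\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the exact controllability of a linear mean-field type game-based control system (MF-GBCS, for short) depends on the agents' convex quadratic costs, under the usual full rank condition on the regulator's diffusion coefficients. Suppose that, near the terminal time, the regulator has a spare input for both the mean and the centered part of the state. Then, for an open dense set of time-varying state weights, the regulator can steer to zero exactly the states that all players could steer to zero together. For time-invariant coefficients, generic constant weights suffice in the absence of mean-field terms or under a kernel condition, but not in general. For a time-invariant plant, exact controllability against every population of agents is equivalent to a Kalman-type condition containing only the first power of the drift matrix. When this condition fails, one time-invariant agent can destroy controllability. Finally, for prescribed time-invariant channels and under a range condition, we characterize exact controllability for all time-varying state weights.
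\end{abstract}

\section{Introduction}

The game-based control systems (GBCSs, for short) of Zhang and Guo \cite{ZG1,ZG2} have two layers. A {\it regulator} announces a control. Then $N$ {\it agents}, who act on the same state and minimize their own costs, settle at an open-loop Nash equilibrium. The regulator thus moves the state partly by direct action and partly through the agents' reaction. Controllability criteria were given in \cite{ZG1} for deterministic systems, in \cite{ZG2} for stochastic systems, and by Liu and Yu \cite{LY} for random coefficients. Chen and Yu \cite{CY} allowed expectations in the dynamics and in the costs. For these MF-GBCSs they obtained a Gram-type criterion, a Kalman-type criterion and a duality with observability.

The stochastic results rest on the backward method of Peng \cite{P}, developed by Wang et al. \cite{WYYY} and extended to mean-field systems by Yu \cite{Y}. For systems with a single controller, this theory has recently advanced further. In the mean-field case, Goreac et al. \cite{GLZ} proved the necessity of the rank conditions on the diffusion, Sun et al. \cite{SYZ} gave Hautus criteria, and An et al. \cite{AGW} gave a Riccati criterion. L\"u and Wang \cite{LW} classified the controllability properties of time-invariant linear It\^o systems.

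The criteria of \cite{ZG1,ZG2,LY,CY} test one game at a time, and they involve the agents' cost weights, which a regulator seldom knows. We ask {\it how much the agents' preferences can add to the regulator's power, and how much they can take away}. Both effects occur. The numerical example of \cite{CY} is exactly controllable only because of its agents (Example \ref{Ex:CY}), whereas a controllable triple integrator can be made uncontrollable by one agent with a simple tracking cost (Example \ref{Ex:triple}). Among related works, Guo et al. \cite{GJL} gave a graph condition for the uncontrollability of certain deterministic GBCSs, and studies of Stackelberg--Nash controllability such as \cite{AFS,EO} treat followers whose control weights are large. To our knowledge, the range of the agents' influence has not been determined, even without noise or mean-field terms.

We work under the convexity and rank assumptions of \cite{CY}. Let $\X$ be the subspace of initial states that the regulator can steer to zero. Exact controllability is equivalent to $\X=\R^n$. Our contributions are as follows.
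\begin{enumerate}[(i).]
\item Let $\X^+$ be the corresponding subspace when all players cooperate. If the regulator has a spare input near the terminal time (Assumption (H3)), then $\X=\X^+$ for an open dense set of time-varying state weights (Theorem \ref{T:gen}). The coefficients need only be bounded and measurable. Thus a regulator with $n+1$ inputs can have the controllability of all the players together.

\item For time-invariant coefficients, the same equality holds for constant weights outside a proper algebraic set, provided there are no mean-field terms or a kernel condition holds (Theorem \ref{T:const}). An example shows that it can otherwise fail for all constant weights.

\item For a time-invariant plant, we find the smallest possible $\X$ over all populations of agents. It is an explicit subspace $\X^-$, and one time-varying agent attains it. Hence the plant is exactly controllable against every population if and only if $\X^-=\R^n$. Otherwise one time-invariant agent destroys controllability, and this agent needs no mean-field terms if the plant has none (Theorems \ref{T:worst} and \ref{T:noMF}).

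\item When the agents' channels and control weights are also prescribed and time-invariant, and a range condition holds (Assumption (H6)), we compute the intersection of $\X$ over all time-varying state weights. It takes one of two values, according to a matching condition (Theorem \ref{T:match}).
\end{enumerate}

Results (i) and (ii) are counterparts for Nash equilibria of Heymann's lemma \cite{H} and of the single-channel controllability theorem of Corfmat and Morse \cite{CM}, with genericity understood as in Lin \cite{L}. In \cite{H,CM} a designer chooses feedback gains. Here the free parameters are symmetric weights, which act through backward equations. The constructions in (iii) and (iv) follow the idea of inverse optimal control \cite{K}: we prescribe trajectories and then find costs that produce them. For deterministic systems, the easy inclusion $\X^-\subset\X$ can be read from the first blocks of the Kalman matrix of \cite{ZG1}, which are written out in \cite{GJL}. The condition in (iv) has the form of the extended matching condition of adaptive control \cite{KKM}.

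Section \ref{S:form} sets up the problem and recalls the results that we use. Section \ref{S:gen} treats generic preferences, and Section \ref{S:worst} treats arbitrary agents. Section \ref{S:sol} combines the conclusions and lists what remains open.

\section{Problem formulation}\label{S:form}

Fix $T>0$. Let $W(\cdot)$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F=\{\mathcal F_s\}$. All controls belong to the space $L^2_{\mathbb F}$ of square integrable progressively measurable processes on $[0,T]$. All coefficients are deterministic, bounded and measurable. We write $\mathbb S^n$ for the symmetric $(n\times n)$ matrices, $M(\cdot)\gg0$ for uniform positive definiteness, and $e_j$ for the coordinate vectors. The smallest subspace that contains a subspace $\mathcal V$ and is invariant under $M_1,\dots,M_k$ is denoted by $\Inv(M_1,\dots,M_k;\mathcal V)$.

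Every coefficient $M$ has a mean-field companion $\bar M$. We put $\wh M=M+\bar M$ and regard $M$ and $\wh M$ as independent data. For a random vector $\varphi$, set
\[
\varphi^\circ=\varphi-\E\varphi,\qquad \ul M\varphi=M\varphi+\bar M\,\E\varphi=M\varphi^\circ+\wh M\,\E\varphi .
\]
Sums, products, inverses and transposes of underlined operators are computed on $M$ and $\wh M$ separately, and $\E\langle\ul M\varphi,\psi\rangle=\E\langle\varphi,\ul M^\top\psi\rangle$. Data have {\it no mean-field terms} if their companions vanish.

\subsection{The game and the backward system}

The regulator chooses $u_0(\cdot)$ and Agent $i$ chooses $u_i(\cdot)$ ($i=1,\dots,N$). The $\R^n$-valued state and the agents' costs are given by
\begin{equation}\label{state}
\dd x=\Big\{\ul Ax+\sum_{i=0}^N\ul B_iu_i\Big\}\dd s+\Big\{\ul Cx+\sum_{i=0}^N\ul D_iu_i\Big\}\dd W,\qquad x(0)=x_0,
\end{equation}
\[
J_i=\E\Big\{\langle\ul H_ix(T),x(T)\rangle+\int_0^T\big[\langle\ul Q_ix,x\rangle+\langle\ul R_iu_i,u_i\rangle\big]\dd s\Big\}.
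\]
We call $(\ul A,\ul C,\ul B_0,\ul D_0)$ the {\it plant}, $(\ul B_i,\ul D_i)$ the {\it channels} of Agent $i$, $\ul Q_i$ the {\it state weights} and $\ul R_i$ the {\it control weights}. Sums without a range run over the agents. The following are Assumptions (H1) and (H4) of \cite{CY}.

\medskip
\noindent{\bf Assumption (H1).} $H_i,\wh H_i,Q_i(\cdot),\wh Q_i(\cdot)\geq0$ and $R_i(\cdot),\wh R_i(\cdot)\gg0$ for $i=1,\dots,N$.

\medskip
\noindent{\bf Assumption (H2).} $D_0(\cdot)D_0(\cdot)^\top\gg0$ and $\wh D_0(\cdot)\wh D_0(\cdot)^\top\gg0$.

\medskip
By \cite[Theorem 2.2]{CY}, $(u_1,\dots,u_N)$ is a Nash equilibrium at $(x_0,u_0)$ if and only if, for each $i$,
\begin{equation}\label{nash}
\left\{\begin{aligned}
&u_i=-\ul R_i^{-1}\big(\ul B_i^\top y_i+\ul D_i^\top z_i\big),\\
&\dd y_i=-\big\{\ul A^\top y_i+\ul C^\top z_i+\ul Q_ix\big\}\dd s+z_i\,\dd W,\qquad y_i(T)=\ul H_ix(T).
\end{aligned}\right.
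\end{equation}

\begin{definition}
The MF-GBCS \eqref{state}--\eqref{nash} is {\rm exactly controllable} if, for all $x_0\in\R^n$ and $x_T\in L^2_{\mathcal F_T}(\Omega;\R^n)$, some $u_0$ and some Nash equilibrium at $(x_0,u_0)$ give $x(T)=x_T$. The set of $x_0$ for which this is possible with $x_T=0$ is denoted by $\X$. The set of $x_0$ for which some $(u_0,\dots,u_N)$, not necessarily in equilibrium, gives $x(T)=0$ is denoted by $\X^+$.
\end{definition}

\begin{remark}
If all agents share the same $\ul Q_i$ and $\ul H_i$, the equilibria are the critical points of one uniformly convex quadratic functional, namely the common state cost plus the sum of the control costs. The equilibrium then exists and is unique. In particular, the one-agent constructions of Section \ref{S:worst} do not rely on any ill-posedness of the game.
\end{remark}

Define
\begin{equation}\label{FGL}
\ul G=\ul B_0\ul D_0^\top(\ul D_0\ul D_0^\top)^{-1},\qquad \ul F=\ul A-\ul G\,\ul C,\qquad \ul L_i=\ul B_i-\ul G\,\ul D_i\quad(i=0,\dots,N).
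\end{equation}
Then \eqref{state} is equivalent to
\begin{equation}\label{back}
\dd x=\Big\{\ul Fx+\ul Gq+\ul L_0v+\sum_i\ul L_iu_i\Big\}\dd s+q\,\dd W.
\end{equation}
In one direction, take $v=u_0$ and let $q$ be the diffusion coefficient. In the other, take
$u_0=v+\ul D_0^\top(\ul D_0\ul D_0^\top)^{-1}(q-\ul Cx-\ul D_0v-\sum_i\ul D_iu_i)$.

Stack $x,y_1,\dots,y_N$ into $\mathbf y$ and $q,z_1,\dots,z_N$ into $\mathbf z$. With $x(T)=0$, Equations \eqref{nash} and \eqref{back} form the mean-field backward equation
\begin{equation}\label{BS}
\dd\mathbf y=\big\{\ul{\mathbf A}\mathbf y+\ul{\mathbf C}\mathbf z+\ul{\mathbf B}v\big\}\dd s+\mathbf z\,\dd W,\qquad \mathbf y(T)=0.
\end{equation}
With blocks numbered $0,\dots,N$, its coefficients are
\[
\begin{aligned}
&\mathbf A_{00}=F,&&\mathbf A_{0i}=-L_iR_i^{-1}B_i^\top,&&\mathbf A_{ii}=-A^\top,&&\mathbf A_{i0}=-Q_i,\\
&\mathbf C_{00}=G,&&\mathbf C_{0i}=-L_iR_i^{-1}D_i^\top,&&\mathbf C_{ii}=-C^\top,&&\mathbf B_0=L_0
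\end{aligned}
\]
for $i\geq1$. All other blocks vanish, and the same formulas hold with hats. Equation \eqref{BS} is well posed \cite{BLP}. Let $x^v$ be the first block of its solution, and let $\mathbb Kv=x^v(0)$. Then
\[
\X=\im\mathbb K\subset\X^+ .
\]
We use this formula to define $\X$ also for symmetric state weights of arbitrary sign; the inclusion remains true. By \cite[Corollary 3.7]{CY}, the MF-GBCS is exactly controllable if and only if $\X=\R^n$. Likewise, since \eqref{back} is solvable for every terminal value, \eqref{state} is exactly controllable by all players together if and only if $\X^+=\R^n$.

\begin{lemma}[{\cite[Theorem 5.9]{Y}; in this form, \cite[Lemmas 2.5 and 2.8]{SYZ}}]\label{L:Kal}
For any equation of the form \eqref{BS} with constant coefficients, the set of values $\mathbf y(0)$ is
\[
\Inv\big(\wh{\mathbf A};\ \im\wh{\mathbf B}+\wh{\mathbf C}\mathscr V\big),\qquad\mbox{where }\ \mathscr V=\Inv(\mathbf A,\mathbf C;\im\mathbf B).
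\]
Without mean-field terms, this set is $\mathscr V$.
\end{lemma}

\subsection{The dual system}

In our notation, the dual system of \cite[Section 3.4]{CY} reads
\begin{equation}\label{dual}
\left\{\begin{aligned}
&\dd\eta=\Big\{-\ul F^\top\eta+\sum_i\ul Q_i\xi_i\Big\}\dd s-\ul G^\top\eta\,\dd W,&&\eta(0)=\eta_0\in\R^n,\\
&\dd\xi_i=\big\{\ul A\xi_i+\ul B_iw_i\big\}\dd s+\big\{\ul C\xi_i+\ul D_iw_i\big\}\dd W,&&\xi_i(0)=0,\\
&w_i=\ul R_i^{-1}\ul L_i^\top\eta,&&i=1,\dots,N.
\end{aligned}\right.
\end{equation}
We need the duality relation for two different families of weights.

\begin{lemma}\label{L:dual}
Let Assumptions (H1) and (H2) hold. Let $x'$ be the first block of the solution of \eqref{BS} with control $v$ and with state weights $\ul Q_i'$ in place of $\ul Q_i$. Then
\begin{equation}\label{pair}
\langle\eta_0,x'(0)\rangle=\E\int_0^T\Big[-\langle\ul L_0^\top\eta,v\rangle+\sum_i\big\langle\xi_i,(\ul Q_i'-\ul Q_i)x'\big\rangle\Big]\dd s .
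\end{equation}
In particular, $\eta_0\perp\X$ if and only if $\ul L_0^\top\eta=0$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\langle\eta,x'\rangle+\sum_i\langle\xi_i,y_i'\rangle$ and take expectations. The terms containing $\ul F,\ul G,\ul A,\ul C$ cancel. By \eqref{nash}, so do $\E\langle\eta,\ul L_iu_i'\rangle=\E\langle w_i,\ul R_iu_i'\rangle$ and $\E\langle w_i,\ul B_i^\top y_i'+\ul D_i^\top z_i'\rangle$. What remains is \eqref{pair}. The last assertion is the case $\ul Q_i'=\ul Q_i$.
\end{proof}

Let $\mathcal Q$ be the cone of families $\mathbf Q=(Q_i(\cdot),\wh Q_i(\cdot))_{i=1}^N$ of positive semi-definite functions, with the topology of $L^\infty(0,T;\mathbb S^n)^{2N}$. When all other data are fixed, we write $\X(\mathbf Q)$ for $\X$.

\section{Exact controllability for generic preferences}\label{S:gen}

\subsection{Time-varying coefficients}

If $\ul L_0=0$, the regulator's inputs are all needed to control the noise, and $\X=\{0\}$ whatever the agents prefer. We therefore require a spare input.

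\medskip
\noindent{\bf Assumption (H3).} For each $t<T$, neither $L_0(\cdot)$ nor $\wh L_0(\cdot)$ vanishes almost everywhere on $(t,T)$.

\medskip
Note that $L_0(s)\neq0$ means exactly that $\Rank\,(B_0(s)^\top,D_0(s)^\top)\geq n+1$. We shall twice use the following standard fact about points of maximal rank.

\begin{lemma}\label{L:rank}
Let $\mathbb K_\varepsilon$ be linear maps from a vector space into $\R^n$ that converge pointwise to $\mathbb K_0$ as $\varepsilon\to0$, with $\Rank\mathbb K_\varepsilon\leq\Rank\mathbb K_0$ for small $\varepsilon$. Let $\ell\in\R^n$, and suppose that $f(v)=\lim_{\varepsilon\to0}\varepsilon^{-1}\langle\ell,\mathbb K_\varepsilon v\rangle$ exists for every $v$. Then $f=\langle\beta,\mathbb K_0\,\cdot\,\rangle$ for some $\beta\in\R^n$.
\end{lemma}

\begin{proof}
Let $r=\Rank\mathbb K_0$, and choose $\beta_1,\dots,\beta_r$ such that the functionals $\langle\beta_j,\mathbb K_0\,\cdot\,\rangle$ are independent. If $f$ were outside their span, these $r+1$ functionals would have a nonzero determinant on suitable vectors $v_0,\dots,v_r$. For small $\varepsilon\ne0$, the same would hold for $\langle\beta_j,\mathbb K_\varepsilon\,\cdot\,\rangle$ and $\varepsilon^{-1}\langle\ell,\mathbb K_\varepsilon\,\cdot\,\rangle$, giving $\Rank\mathbb K_\varepsilon>r$.
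\end{proof}

\begin{theorem}\label{T:gen}
Let Assumptions (H1)--(H3) hold, and fix all data except the state weights.
\begin{enumerate}[(i).]
\item There is a bounded $Q^*(\cdot)\gg0$ such that the family $\mathbf Q^*$ given by $Q_i=\wh Q_i=Q^*$ for all $i$ satisfies $\X(\mathbf Q^*)=\X^+$.
\item For every $\mathbf Q\in\mathcal Q$, we have $\X((1-\varepsilon)\mathbf Q+\varepsilon\mathbf Q^*)=\X^+$ for all but finitely many $\varepsilon\in[0,1]$. The set $\{\mathbf Q\in\mathcal Q:\X(\mathbf Q)=\X^+\}$ is open and dense in $\mathcal Q$.
\end{enumerate}
Consequently, if \eqref{state} is exactly controllable by all players together, the MF-GBCS is exactly controllable on an open dense subset of $\mathcal Q$. Otherwise it is exactly controllable for no $\mathbf Q$.
\end{theorem}

\begin{proof}
Among the families with $Q_i=\wh Q_i=Q\gg0$ for all $i$, choose one that maximizes $\dim\X$, and call its weight $Q^*$. Let $\eta_0\perp\X(\mathbf Q^*)$, solve \eqref{dual}, and put $\xi=\sum_i\xi_i$. In Steps 1--3 we show that $\eta_0\perp\X^+$, which proves (i).

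{\bf Step 1.} We claim that there is $t_0<T$ such that
\begin{equation}\label{orth}
\E\langle\xi(t),Mx^v(t)\rangle=0\quad\mbox{for all } t\in[t_0,T],\ M\in\mathbb S^n,\ v\in L^2_{\mathbb F}.
\end{equation}
Let $\mathcal G$ be the finite dimensional space of functionals $\langle\beta,\mathbb K\,\cdot\,\rangle$, $\beta\in\R^n$. Let $\mathcal G_t$ consist of those that vanish on all controls supported in $[0,t]$. These spaces decrease with $t$. Their intersection over $t<T$ is $\{0\}$, because $\mathbb K$ is bounded. Hence $\mathcal G_{t_0}=\{0\}$ for some $t_0<T$.

Take $M(\cdot)\in L^\infty(0,T;\mathbb S^n)$ vanishing on $[0,t_0]$, and replace $Q^*$ by $Q^*+\varepsilon M$. For small $\varepsilon$ this weight is uniformly positive definite, so the rank of the corresponding operator $\mathbb K_\varepsilon$ is at most that of $\mathbb K$. By \eqref{pair} and the stability of \eqref{BS},
\[
\varepsilon^{-1}\langle\eta_0,\mathbb K_\varepsilon v\rangle\longrightarrow f(v):=\E\int_{t_0}^T\langle\xi,Mx^v\rangle\,\dd s .
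\]
Lemma \ref{L:rank} gives $f\in\mathcal G$. If $v$ is supported in $[0,t_0]$, then $x^v=0$ on $[t_0,T]$ by uniqueness. Thus $f\in\mathcal G_{t_0}$, and so $f=0$. Since $M(\cdot)$ is arbitrary and $\xi,x^v$ are mean-square continuous, \eqref{orth} follows.

{\bf Step 2.} We claim that $\xi(T)=0$. Let $t_1\in(t_0,T)$. By (H3), there is a constant vector $\nu$ such that $L_0\nu$ is not almost everywhere zero on $(t_1,T)$. Solve the ordinary differential equation
\[
\dot{\mathbf p}=\mathbf A\mathbf p+\mathbf B\nu,\qquad\mathbf p(T)=0 .
\]
The first block $p$ of $\mathbf p$ cannot vanish identically on $(t_1,T)$. Otherwise the other blocks would solve homogeneous equations there and would vanish too, forcing $L_0\nu=0$. Choose $t\in(t_1,T)$ with $p(t)\neq0$.

Let $\zeta$ be a centered square integrable $\mathcal F_t$-measurable scalar, and take $v=\zeta\nu\mathbf 1_{(t,T]}$. On $[t,T]$ the solution of \eqref{BS} is $(\zeta\mathbf p,0)$. So \eqref{orth} gives $\langle\E[\zeta\xi(t)],Mp(t)\rangle=0$ for all $M\in\mathbb S^n$. Since $\mathbb S^np(t)=\R^n$, we get $\E[\zeta\xi(t)]=0$ for all such $\zeta$, that is, $\xi^\circ(t)=0$. Letting $t_1\uparrow T$ gives $\xi^\circ(T)=0$. The same argument with $\wh{\mathbf A},\wh{\mathbf B}$ and $\zeta=1$ gives $\E\xi(T)=0$.

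{\bf Step 3.} It\^o's formula, \eqref{dual} and \eqref{FGL} yield
\[
\begin{aligned}
0=\E\langle\eta(T),\xi(T)\rangle
&=\E\int_0^T\Big[\langle Q^*\xi,\xi\rangle+\big\langle\eta,(\ul A-\ul G\,\ul C-\ul F)\xi\big\rangle+\sum_i\langle\eta,\ul L_iw_i\rangle\Big]\dd s\\
&=\E\int_0^T\Big[\langle Q^*\xi,\xi\rangle+\sum_i\langle\ul R_iw_i,w_i\rangle\Big]\dd s .
\end{aligned}
\]
Hence $\xi=0$ and all $w_i=0$. Together with Lemma \ref{L:dual}, this shows that
\[
\dd\eta=-\ul F^\top\eta\,\dd s-\ul G^\top\eta\,\dd W,\qquad\ul L_i^\top\eta=0\quad(i=0,\dots,N).
\]
Therefore $\E\langle\eta,x\rangle$ is constant along every solution of \eqref{back}, whatever $v,u_1,\dots,u_N$ are. Thus $\eta_0\perp\X^+$.

{\bf Step 4.} For symmetric weights of any sign, \eqref{dual} is an equation
$(I-\mathcal T_{\mathbf Q})(\eta,\xi_1,\dots,\xi_N)=(\eta_0,0,\dots,0)$ in $L^2_{\mathbb F}$. The integral operator $\mathcal T_{\mathbf Q}$ is a continuous affine function of $\mathbf Q$. It is a contraction in a suitable exponentially weighted norm, so $I-\mathcal T_{\mathbf Q}$ is invertible. Hence the matrix of the quadratic form $\eta_0\mapsto\E\int_0^T|\ul L_0^\top\eta|^2\dd s$ is real analytic in $\mathbf Q$.

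On $\mathcal Q$ the rank of this matrix is $\dim\X(\mathbf Q)\leq r:=\dim\X^+$. The sum of the squares of its $(r\times r)$ minors is analytic, and it is nonzero at $\mathbf Q\in\mathcal Q$ exactly when $\X(\mathbf Q)=\X^+$. It is nonzero at $\mathbf Q^*$, which proves (ii).
\end{proof}

Taking $\mathbf Q=0$ in (ii) shows that arbitrarily small state weights, common to all agents and free of mean-field terms, already give $\X=\X^+$.

\subsection{Time-invariant coefficients}

\noindent{\bf Assumption (H4).} The plant is time-invariant.

\medskip
\noindent{\bf Assumption (H5).} The agents' channels and control weights are time-invariant.

\medskip
Under these assumptions, Lemma \ref{L:Kal} applied to \eqref{back} gives
\begin{equation}\label{Xplus}
\mathscr V^+=\Inv\Big(F,G;\sum_{i=0}^N\im L_i\Big),\qquad
\X^+=\Inv\Big(\wh F;\ \sum_{i=0}^N\im\wh L_i+\wh G\mathscr V^+\Big).
\end{equation}
Constant weights cannot be localized near $T$. We replace localization by an argument with formal power series in two noncommuting letters $a,c$ (see \cite{BR}); real matrices commute with the letters. For a matrix $g$ of such series, let $\im g$ be the span of the columns of all its coefficients. Thus $\ell\perp\im g$ means $\ell^\top g=0$. The {\it order} of $g\neq0$ is the least length of a word with nonzero coefficient. The product of a nonzero scalar series and a nonzero row is nonzero, and the orders add.

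\begin{lemma}\label{L:Hey}
Let $h\neq0$ be a matrix of series with $n$ rows, and let $\Gamma_1,\dots,\Gamma_N$ be $(n\times n)$ matrices of series without constant term. Then there are $Q_1,\dots,Q_N\in\mathbb S^n$ such that $g=(I-\sum_i\Gamma_iQ_i)^{-1}h$ satisfies
\[
\im g=\im h+\sum_i\im\Gamma_i .
\]
\end{lemma}

\begin{proof}
The inclusion $\subset$ follows from $g=h+\sum_i\Gamma_iQ_ig$. Choose the $Q_i$ to maximize $\dim\im g$. Let $\ell\perp\im g$, and put $\psi=\ell^\top(I-\sum_j\Gamma_jQ_j)^{-1}$ and $\mathcal G=\{\beta^\top g:\beta\in\R^n\}$.

Fix $i$ and put $\varphi=\psi\Gamma_i$. If $Q_i$ is replaced by $Q_i+\varepsilon M$, the coefficients of $g$ are polynomials in $\varepsilon$, and the derivative of $\ell^\top g$ at $\varepsilon=0$ is $\varphi Mg$. Regard $g$ as the linear map that sends a finitely supported family $(v_\omega)$, indexed by words, to $\sum_\omega g_\omega v_\omega$. Lemma \ref{L:rank} gives
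\[
\varphi Mg\in\mathcal G\quad\mbox{for all }M\in\mathbb S^n .
\]
The space $\mathcal G$ is nonzero and finite dimensional, and rows of distinct orders are independent. So some $\beta^\top g\neq0$ has maximal order in $\mathcal G$.

Take $M=\beta\beta^\top$. Then $(\varphi\beta)(\beta^\top g)\in\mathcal G$. Since $\varphi$ has no constant term, maximality forces $\varphi\beta=0$. Next take $M=\beta\beta'^\top+\beta'\beta^\top$ with $\beta'$ arbitrary. Then $(\varphi\beta')(\beta^\top g)\in\mathcal G$, and so $\varphi\beta'=0$. Thus $\psi\Gamma_i=0$ for every $i$, and $\psi=\ell^\top+\sum_j\psi\Gamma_jQ_j=\ell^\top$. We conclude that $\ell^\top\Gamma_i=0$ and $\ell^\top h=\psi h=\ell^\top g=0$.
\end{proof}

\begin{theorem}\label{T:const}
Let Assumptions (H1)--(H5) hold. Consider constant state weights in either of the following settings:
\begin{enumerate}[(a).]
\item there are no mean-field terms, and $(Q_i)_i$ ranges over $(\mathbb S^n)^N$;
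\item $\ker\wh B_i\subset\ker\wh D_i$ for $i=1,\dots,N$, and $(Q_i,\wh Q_i)_i$ ranges over $(\mathbb S^n)^{2N}$.
\end{enumerate}
Then $\X=\X^+$ outside a proper algebraic set of weights. In particular, this holds for almost all positive semi-definite weights.
\end{theorem}

\begin{proof}
By Lemma \ref{L:Kal}, $\X$ is spanned by vectors that are polynomial in the weights. Since $\X\subset\X^+$, it suffices to find one family of symmetric weights with $\X=\X^+$.

{\bf Step 1.} We have $\mathscr V=\im\big((I-\mathbf Aa-\mathbf Cc)^{-1}\mathbf B\big)$. The blocks $g,g_1,\dots,g_N$ of this series satisfy
\[
(I-Fa-Gc)g=L_0-\sum_iL_iR_i^{-1}(B_i^\top a+D_i^\top c)g_i,\qquad (I+A^\top a+C^\top c)g_i=-aQ_ig .
\]
Put $U=(I-Fa-Gc)^{-1}$. Then $g$ has the form in Lemma \ref{L:Hey}, with $h=UL_0\neq0$ and
\[
\Gamma_i=UL_iR_i^{-1}(B_i^\top a+D_i^\top c)(I+A^\top a+C^\top c)^{-1}a .
\]
Suppose that $\ell^\top\Gamma_i=0$. Cancel the last two factors and separate the words ending in $a$ from those ending in $c$. This gives $\ell^\top UL_iR_i^{-1}B_i^\top=0$ and $\ell^\top UL_iR_i^{-1}D_i^\top=0$. Since $L_i^\top=B_i^\top-D_i^\top G^\top$, we obtain $\ell^\top UL_iR_i^{-1}L_i^\top=0$. As $R_i>0$, it follows that $\ell^\top UL_i=0$. Hence $\im\Gamma_i=\im(UL_i)$.

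Lemma \ref{L:Hey} now provides $Q_1,\dots,Q_N$ for which the projection of $\mathscr V$ on the first block is $\mathscr V^+$. This settles case (a).

{\bf Step 2.} In case (b), keep these $Q_i$. Let $P$, with blocks $P_0,\dots,P_N$, be a matrix whose columns span $\im\wh{\mathbf B}+\wh{\mathbf C}\mathscr V$. It does not depend on the $\wh Q_i$, and Step 1 gives
\begin{equation}\label{P0}
\im P_0+\sum_i\im\wh L_i=\sum_{i=0}^N\im\wh L_i+\wh G\mathscr V^+ .
\end{equation}
By Lemma \ref{L:Kal}, $\X$ is the image of the first block of $(I-\wh{\mathbf A}a)^{-1}P$. This block equals $(I-\sum_i\Lambda_ia\wh Q_i)^{-1}\wh h$, where
\[
\wh U=(I-\wh Fa)^{-1},\qquad\Lambda_i=\wh U\wh L_i\wh R_i^{-1}\wh B_i^\top(I+\wh A^\top a)^{-1}a,\qquad\wh h=\wh UP_0-\sum_i\Lambda_iP_i .
\]
The constant term $P_0$ of $\wh h$ is nonzero because $\wh L_0\neq0$. Choose the $\wh Q_i$ by Lemma \ref{L:Hey}, and let $\ell\perp\X$. Then $\ell^\top\Lambda_i=0$ and $\ell^\top\wh UP_0=0$. The kernel condition gives $\im\wh L_i^\top\subset\im\wh B_i^\top$, so $\ell^\top\wh U\wh L_i\wh R_i^{-1}\wh L_i^\top=0$, and hence $\ell^\top\wh U\wh L_i=0$. By \eqref{P0} and \eqref{Xplus}, $\ell\perp\X^+$.
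\end{proof}

\begin{example}\label{Ex:CY}
In \cite[Example 3.13]{CY}, $n=N=2$ and
\[
F=\wh F=\begin{pmatrix}-2&0\\ \frac12&-2\end{pmatrix},\quad G=\wh G=\begin{pmatrix}1&0\\-\frac12&1\end{pmatrix},\quad\im L_0=\im\wh L_0=\R e_2,\quad\wh L_1=-e_1 .
\]
Hence $\X(0)=\R e_2$ and $\X^+=\R^2$. The controllability verified there for one choice of weights is therefore due to the agents. Both $\wh B_i$ are nonzero columns, so Theorem \ref{T:const}(b) gives controllability for almost all constant state weights.
\end{example}

\begin{example}
The kernel condition cannot be omitted. Let $n\geq3$, $N=1$, $\ul A=\ul C=0$, and
\[
\begin{gathered}
D_0=\wh D_0=(I_n,0),\qquad B_0=(0_{n\times n},e_1),\qquad\wh B_0=(I_n,e_1),\\
B_1=\wh B_1=D_1=0,\qquad\wh D_1=R_1=\wh R_1=I_n .
\end{gathered}
\]
Then $L_0=\wh L_0=(0,e_1)$ and $\wh L_1=-I_n$, so (H3) holds and $\X^+=\R^n$. For constant weights, $\mathscr V$ is spanned by $(e_1,0)$ and $(0,Q_1e_1)$, and Lemma \ref{L:Kal} gives $\X=\Span\{e_1,Q_1e_1\}$. This system is exactly controllable for generic time-varying weights and for no constant weights.
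\end{example}

\section{Exact controllability against arbitrary agents}\label{S:worst}

We now fix a time-invariant plant; Assumption (H3) is not needed. A {\it population} consists of any number of agents, with any bounded measurable channels and any weights satisfying (H1). Define
\begin{equation}\label{Xminus}
\mathcal R=\Inv(G;\im L_0),\qquad\wh{\mathcal R}=\im\wh L_0+\wh G\mathcal R,\qquad\X^-=\wh{\mathcal R}+\wh F\wh{\mathcal R}.
\end{equation}
These subspaces depend only on the plant. In the constructions below, all terminal weights are zero.

\subsection{The smallest null-controllable subspace}

\begin{lemma}\label{L:lower}
Let Assumptions (H2) and (H4) hold. For every population and every $\eta_0\perp\X$, we have $\E\eta(s)\perp\wh{\mathcal R}$ on $[0,T]$. Moreover, $\X^-\subset\X$.
\end{lemma}

\begin{proof}
Lemma \ref{L:dual} gives $L_0^\top\eta^\circ=0$ and $\wh L_0^\top\E\eta=0$. If $\langle r,\eta^\circ\rangle\equiv0$, then its diffusion coefficient $-\langle Gr,\eta^\circ\rangle-\langle\wh Gr,\E\eta\rangle$ vanishes. The first term is centered and the second is deterministic, so both vanish. By induction, $\eta^\circ\perp\mathcal R$ and $\E\eta\perp\wh{\mathcal R}$.

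Differentiating, we find that $-\wh F^\top\E\eta+\sum_i\wh Q_i\E\xi_i\perp\wh{\mathcal R}$ almost everywhere. The $\wh Q_i$ are bounded and $\xi_i(0)=0$, so letting $s\downarrow0$ gives $\wh F^\top\eta_0\perp\wh{\mathcal R}$. Hence $\eta_0\perp\X^-$.
\end{proof}

For the converse we must build an agent for which a solution of \eqref{dual} satisfies $\ul L_0^\top\eta=0$. The next lemma reduces this to a deterministic problem.

\begin{lemma}\label{L:real}
Let Assumptions (H2) and (H4) hold. Let $1\le k\leq n$, $X,Z\in C^1([0,T];\R^{n\times k})$, $\alpha\in\R^{k\times k}$, and let $\wh Q_1(\cdot)\geq0$ be bounded. Suppose that $\im X(s)\perp\wh{\mathcal R}$ for all $s$, that
\begin{equation}\label{XZ}
\dot X+X\alpha+\wh F^\top X=\wh Q_1Z,
\end{equation}
and that either $Z\equiv0$, or $\Sigma:=X^\top(\dot Z+Z\alpha-\wh FZ)$ is symmetric and positive definite on $[0,T]$. Then there is a one-agent population for which $X(0)p_0\perp\X$ whenever $Z(0)p_0=0$. If $X,Z,\wh Q_1$ are constant, the agent is time-invariant.
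\end{lemma}

\begin{proof}
The agent has $n$ inputs. We first choose the hatted data. If $Z\equiv0$, take $\wh B_1=0$ and $\wh D_1=\wh R_1=I_n$. Otherwise take
\[
\wh B_1=(\dot Z+Z\alpha-\wh AZ,\ 0),\qquad\wh D_1=(-\wh G^\top X-\wh CZ,\ 0),\qquad\wh R_1=\diag\big(\Sigma+X^\top\wh G\wh G^\top X,\ I_{n-k}\big).
\]
Put $p(s)=e^{s\alpha}p_0$, $\eta^\m=Xp$, $\xi^\m=Zp$ and $w^\m=\wh R_1^{-1}\wh L_1^\top\eta^\m$. In the first case $w^\m=-\wh G^\top\eta^\m$. In the second case $\wh L_1=(\dot Z+Z\alpha-\wh FZ+\wh G\wh G^\top X,\ 0)$, so $w^\m=(p^\top,0)^\top$. In both cases $\xi^\m(0)=0$ and
\begin{equation}\label{mean}
\dot\eta^\m=-\wh F^\top\eta^\m+\wh Q_1\xi^\m,\qquad\dot\xi^\m=\wh A\xi^\m+\wh B_1w^\m,\qquad\wh C\xi^\m+\wh D_1w^\m=-\wh G^\top\eta^\m .
\end{equation}

Next, let $\Pi$ be the orthogonal projection on $\mathcal R^\perp$, and take
\[
\begin{aligned}
Q_1&=\lambda I+(I-\Pi)F^\top\Pi+\Pi F(I-\Pi),&\qquad B_1&=Q_1-F^\top-A,\\
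R_1&=Q_1-F-F^\top+GG^\top,& D_1&=-G^\top-C .
\end{aligned}
\]
For large $\lambda$, both $Q_1$ and $R_1$ are positive definite, so (H1) holds. Moreover $L_1=R_1$. Let $\phi$ solve
\[
\dd\phi=(Q_1-F^\top)\phi\,\dd s-(G^\top\phi+\wh G^\top\eta^\m)\,\dd W,\qquad\phi(0)=0 .
\]
Then $\E\phi=0$. The space $\mathcal R^\perp$ is invariant under $Q_1-F^\top$ and $G^\top$, and it contains $\wh G^\top\eta^\m$. Hence $\phi$ takes values in $\mathcal R^\perp$.

By \eqref{mean} and the identities $A+B_1=Q_1-F^\top$ and $C+D_1=-G^\top$, the solution of \eqref{dual} with $\eta_0=X(0)p_0$ is
\[
\eta=\eta^\m+\phi,\qquad\xi_1=\xi^\m+\phi,\qquad w_1=w^\m+\phi .
\]
Thus $\ul L_0^\top\eta=L_0^\top\phi+\wh L_0^\top\eta^\m=0$, and Lemma \ref{L:dual} applies.
\end{proof}

\begin{theorem}\label{T:worst}
Let Assumptions (H2) and (H4) hold.
\begin{enumerate}[(i).]
\item Every population satisfies $\X\supset\X^-$. Equality holds for some one-agent population with time-varying data.
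\item For every $\eta_0\perp\X^-$, there is a time-invariant one-agent population with $\eta_0\perp\X$.
\end{enumerate}
Consequently, exact controllability for all populations is equivalent to exact controllability for all time-invariant one-agent populations, and to
\begin{equation}\label{rank}
\Rank\big(\mathcal D,\ \wh F\mathcal D\big)=n,\qquad\mbox{where }\ \mathcal D=\big(\wh L_0,\ \wh GL_0,\ \wh GGL_0,\ \dots,\ \wh GG^{n-1}L_0\big).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{L:lower}, we may assume that $\X^-\neq\R^n$.

(i) Let the columns of $X_0$ be a basis of $(\X^-)^\perp$, and let $\wh\Pi$ be the orthogonal projection on $\wh{\mathcal R}^\perp$. Fix $\mu>\|\wh F\|^2$, and put
\[
X(s)=e^{\mu s^2/2}e^{-s\wh\Pi\wh F^\top}X_0,\qquad Z(s)=sX(s),\qquad\alpha=0 .
\]
Then $X$ has full column rank and $\wh\Pi X=X$. Since $(I-\wh\Pi)\wh F^\top X_0=0$, the function
\[
Y(s)=\mu X(s)+s^{-1}(I-\wh\Pi)\wh F^\top X(s)
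\]
extends smoothly to $s=0$. It satisfies $\dot X+\wh F^\top X=sY$ and $Y^\top X=\mu X^\top X$. So \eqref{XZ} holds with $\wh Q_1=Y(\mu X^\top X)^{-1}Y^\top\geq0$. Also,
\[
\Sigma=X^\top\big[(1+\mu s^2)I-s(\wh F+\wh F^\top)\big]X>0 .
\]
As $Z(0)=0$, Lemma \ref{L:real} gives an agent with $\X\subset\X^-$.

(ii) Let $\eta_0\neq0$, $\eta_1=\wh F^\top\eta_0$ and $\eta_2=\wh F^\top\eta_1$. Both $\eta_0$ and $\eta_1$ are orthogonal to $\wh{\mathcal R}$. If the three vectors are dependent, then $\Span\{\eta_0,\eta_1\}$ is invariant under $\wh F^\top$. Let the columns of $X$ be a basis of it, define $\alpha$ by $X\alpha=-\wh F^\top X$, and apply Lemma \ref{L:real} with $Z=0$ and $\wh Q_1=0$.

Otherwise choose $\beta$ with $\langle\beta,\eta_0\rangle=\langle\beta,\eta_2\rangle=1$ and $\langle\beta,\eta_1\rangle=0$. Put $b=2\eta_0-\eta_2$ and
\[
X=(\eta_0,\eta_1),\qquad Z=(0,-\beta),\qquad\alpha=\begin{pmatrix}0&-2\\-1&0\end{pmatrix},\qquad\wh Q_1=bb^\top .
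\]
Since $\langle b,\beta\rangle=1$, both sides of \eqref{XZ} equal $(0,-b)$. Moreover, $\Sigma=X^\top(\beta,\wh F\beta)=I_2$. Lemma \ref{L:real} with $p_0=e_1$ proves (ii).

Finally, $\im\mathcal D=\wh{\mathcal R}$, so \eqref{rank} says that $\X^-=\R^n$.
\end{proof}

If the regulator uses separate inputs for the mean drift and the mean diffusion, that is, $\wh B_0\wh D_0^\top=0$, then \eqref{rank} is simply $\Rank(\wh B_0,\wh A\wh B_0)=n$. So the Kalman condition survives every population only when its first two blocks already have full rank.

\subsection{Systems without mean-field terms}

The agent of Lemma \ref{L:real} treats the mean and the centered part differently. For the stochastic GBCSs of \cite{ZG2}, one set of coefficients must serve for both.

\begin{theorem}\label{T:noMF}
Let Assumptions (H2) and (H4) hold, and let the plant have no mean-field terms. If \eqref{rank} fails, then $\X\neq\R^n$ for some time-invariant one-agent population without mean-field terms.
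\end{theorem}

\begin{proof}
Here $\wh{\mathcal R}=\mathcal R$. The space $\mathcal E=\mathcal R^\perp$ is invariant under $G^\top$, and
\[
\mathcal N:=(\X^-)^\perp=\{e\in\mathcal E:F^\top e\in\mathcal E\}\neq\{0\}.
\]
If $\mathcal N$ is invariant under both $F^\top$ and $G^\top$, any agent with $\ul Q_1=0$ will do, since a solution $\eta$ starting in $\mathcal N$ stays there. We exclude this case from now on.

{\bf Step 1.} Suppose that $X,Z\in\R^{n\times k}$ and $\alpha,\gamma\in\R^{k\times k}$ satisfy $\im X\subset\mathcal E$, $Xe_1\neq0$ and $X\gamma=-G^\top X$. Put
\[
Y=X\alpha+F^\top X,\qquad P=X^\top Z,\qquad\Phi=X^\top FZ,\qquad\Sigma=P\alpha-\Phi+\gamma^\top P\gamma .
\]
Let $\Theta$ be the matrix $Y^\top Z=\alpha^\top P+\Phi$ with its first row and column deleted. We claim that it suffices to arrange that
\begin{equation}\label{goal}
Ze_1=Ye_1=0,\qquad\Theta\mbox{ and }\Sigma\mbox{ are symmetric and positive definite}.
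\end{equation}
Indeed, write $Y=(0,Y')$ and take
\[
Q_1=Y'\Theta^{-1}Y'^\top,\qquad B_1=Z\alpha-AZ,\qquad D_1=Z\gamma-CZ,\qquad R_1=\Sigma .
\]
Then $Q_1Z=Y$ and $X^\top L_1=\Sigma$. Let $\dd p=\alpha p\,\dd s+\gamma p\,\dd W$ with $p(0)=e_1$. The triple $(\eta,\xi_1,w_1)=(Xp,Zp,p)$ solves \eqref{dual}, and $L_0^\top\eta=0$. So $Xe_1\perp\X$.

{\bf Step 2.} Suppose that some unit vector $\eta_0\in\mathcal N$ is not an eigenvector of $G^\top$. Let the columns of $X$ be an orthonormal basis of $\mathcal E$ starting with $\eta_0$; this determines $\gamma$. Take
\[
P=\diag(0,I_{k-1}),\qquad Z=XP,\qquad\alpha=\lambda P-X^\top F^\top X .
\]
Then $Y=\lambda XP+(I-XX^\top)F^\top X$, so $Ye_1=0$ and $\Theta=\lambda I$. The matrix $\Sigma=\lambda P-\Phi-\Phi^\top+\gamma^\top P\gamma$ is symmetric, and its first diagonal entry is $|P\gamma e_1|^2>0$. By the Schur complement, \eqref{goal} holds for large $\lambda$.

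{\bf Step 3.} In the remaining case every nonzero vector of $\mathcal N$ is an eigenvector of $G^\top$, so $\mathcal N$ is not invariant under $F^\top$. Choose $\eta_0\in\mathcal N$ with $\eta_1:=F^\top\eta_0\notin\mathcal N$. Then $\eta_1\in\mathcal E$ and $F^\top\eta_1\notin\mathcal E$. Let $G^\top\eta_0=\kappa\eta_0$.

If $G^\top\eta_1=\kappa\eta_1$, put $\theta=0$ and $X=(\eta_0,\eta_1)$, and omit the third block below. Otherwise choose $f\in\R^n$ with $\langle f,\eta_0\rangle=1$ and $\langle f,(G^\top-\kappa I)\eta_1\rangle\neq0$, and put $\theta=\langle f,\eta_1\rangle$. The space
\[
\{e\in\mathcal E:\langle f,e\rangle=\langle f,G^\top e\rangle=0\}
\]
is a complement of $\Span\{\eta_0,\eta_1\}$ in $\mathcal E$. Let the columns of $X_3$ be a basis of it, possibly empty, and put $X=(\eta_0,\ \eta_1-\theta\eta_0,\ X_3)$. The first coordinate in this basis is $\langle f,\cdot\,\rangle$.

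Use blocks of sizes $1,1,k-2$. Then $\gamma e_1=-\kappa e_1$ and $\gamma_{13}=0$. Set
\[
P=\begin{pmatrix}0&-1&0\\0&0&0\\0&0&I\end{pmatrix},\qquad\Psi=\gamma^\top P\gamma .
\]
We have $\Psi e_1=0$, and $\Psi_{33}=\gamma_{33}^\top\gamma_{33}$ is symmetric. Since $F^\top Xe_2\notin\im X$, we can choose $Z$ such that
\[
Ze_1=0,\qquad X^\top Z=P,\qquad\Phi_{22}=\langle F^\top Xe_2,Ze_2\rangle=\Psi_{22}-1 .
\]
Take $\alpha e_1=-\theta e_1-e_2$, so that $Ye_1=0$. With $\Delta=\Psi-\Phi$, we find
\[
\Sigma=\begin{pmatrix}1&\Delta_{12}-\alpha_{22}&\Delta_{13}-\alpha_{23}\\0&1&\Delta_{23}\\0&\Delta_{32}+\alpha_{32}&\Delta_{33}+\alpha_{33}\end{pmatrix},\qquad
\Theta=\begin{pmatrix}\Phi_{22}-\alpha_{12}&\Phi_{23}+\alpha_{32}^\top\\ \Phi_{32}-\alpha_{13}^\top&\Phi_{33}+\alpha_{33}^\top\end{pmatrix}.
\]
Choose the remaining blocks as
\[
\begin{aligned}
&\alpha_{22}=\Delta_{12},&&\alpha_{23}=\Delta_{13},&&\alpha_{32}=\Delta_{23}^\top-\Delta_{32},\\
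&\alpha_{12}=\Phi_{22}-1,&&\alpha_{33}=\lambda I-\Phi_{33}^\top,&&\alpha_{13}=\Phi_{32}^\top-\Phi_{23}-\alpha_{32}^\top .
\end{aligned}
\]
Both matrices are now symmetric. Their leading blocks are $I_2$ and $1$ respectively, and $\lambda$ enters only through a term $\lambda I$ in the last diagonal block. Hence \eqref{goal} holds for large $\lambda$.
\end{proof}

\subsection{Agents with prescribed channels}

A regulator may know how the agents act without knowing what they want. We treat this situation under the following condition.

\medskip
\noindent{\bf Assumption (H6).} $\im\wh G\subset\wh{\mathcal R}$.

\medskip
This holds, for instance, if $\wh B_0\wh D_0^\top=0$ or if $(G,L_0)$ is a controllable pair. We always have $\wh{\mathcal R}\subset\im\wh B_0$ and $\wh B_0=\wh L_0+\wh G\wh D_0$. So (H6) gives $\wh{\mathcal R}=\im\wh B_0$ and $\X^-=\im(\wh B_0,\wh A\wh B_0)$.

\begin{theorem}\label{T:match}
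Let Assumptions (H1), (H2) and (H4)--(H6) hold. If
\begin{equation}\label{match}
\im\wh B_i\subset\im(\wh B_0,\wh A\wh B_0)\quad\mbox{for }i=1,\dots,N,
\end{equation}
then $\bigcap_{\mathbf Q\in\mathcal Q}\X(\mathbf Q)=\Inv(\wh A;\im\wh B_0)$. Otherwise this intersection equals $\X^-$. Consequently, the MF-GBCS is exactly controllable for every $\mathbf Q\in\mathcal Q$ if and only if $(\wh A,\wh B_0)$ is a controllable pair and \eqref{match} holds.
\end{theorem}

\begin{proof}
Put $S_i=\wh B_i\wh R_i^{-1}\wh B_i^\top$. On $\ker\wh B_0^\top$ we have $\wh G^\top=0$, $\wh F^\top=\wh A^\top$ and $\wh L_i^\top=\wh B_i^\top$. If $\eta_0\perp\X$, Lemma \ref{L:lower} therefore shows that $\eta^\m=\E\eta$ and $\xi_i^\m=\E\xi_i$ satisfy
\begin{equation}\label{ode}
\dot\eta^\m=-\wh A^\top\eta^\m+\sum_i\wh Q_i\xi_i^\m,\qquad\dot\xi_i^\m=\wh A\xi_i^\m+S_i\eta^\m,\qquad\xi_i^\m(0)=0,\qquad\wh B_0^\top\eta^\m=0 .
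\end{equation}
Conversely, suppose that all $Q_i=0$ and that \eqref{ode} has a solution. Then the solution of \eqref{dual} starting from $\eta^\m(0)$ has $\eta=\eta^\m$, so $\eta^\m(0)\perp\X$. In particular, $\X(0)=\Inv(\wh A;\im\wh B_0)$.

Assume \eqref{match}, and let $\eta_0\perp\X(\mathbf Q)$. Differentiating the constraint in \eqref{ode} gives $\wh B_0^\top\wh A^\top\eta^\m=\wh B_0^\top\sum_j\wh Q_j\xi_j^\m$. By \eqref{match}, each $|S_i\eta^\m|$ is then bounded by a constant times $\sum_j|\xi_j^\m|$. Gronwall's inequality gives $\xi_j^\m=0$ for all $j$. Hence $\wh B_0^\top e^{-s\wh A^\top}\eta_0\equiv0$, which proves $\X(0)\subset\X(\mathbf Q)$.

Now suppose that \eqref{match} fails for Agent $i$. The vectors $\eta_0\perp\X^-$ with $\wh B_i^\top\eta_0\neq0$ span $(\X^-)^\perp$. By Lemma \ref{L:lower}, it suffices to find, for each of them, some $\mathbf Q\in\mathcal Q$ with $\eta_0\perp\X(\mathbf Q)$. Put
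\[
p(s)=\eta_0-\delta\sin(s/\delta)\,\wh A^\top\eta_0,
\]
and fix $\delta>0$ so small that $\langle S_ip,p\rangle$ has a positive lower bound on $[0,T]$. Then $\wh B_0^\top p=0$ and $\dot p+\wh A^\top p=O(s)$. For $\mu\geq1$, define
\[
\eta^\m(s)=\cosh(\mu s)p(s),\qquad\xi_i^\m(s)=\int_0^se^{(s-r)\wh A}S_i\eta^\m(r)\,\dd r,\qquad b=\dot\eta^\m+\wh A^\top\eta^\m .
\]
The inequalities $s\coth(\mu s)\leq s+\mu^{-1}$ and $\int_0^s(s-r)\cosh(\mu r)\,\dd r\leq\mu^{-2}\sinh(\mu s)$ give, uniformly on $(0,T]$,
\[
b=\mu\sinh(\mu s)\big\{p+O(\mu^{-1})\big\},\qquad\xi_i^\m=\mu^{-1}\sinh(\mu s)\big\{S_ip+O(\mu^{-1})\big\}.
\]
For a large fixed $\mu$, the product $\langle b,\xi_i^\m\rangle$ is thus at least a positive multiple of $\sinh^2(\mu s)$. Hence $\wh Q_i=bb^\top/\langle b,\xi_i^\m\rangle$ is bounded and positive semi-definite, and $\wh Q_i\xi_i^\m=b$. Set all other state weights to zero. Then $\eta^\m$ and $\xi_i^\m$ are part of a solution of \eqref{ode}, so $\eta_0\perp\X(\mathbf Q)$.

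The last assertion follows because the failure of \eqref{match} implies $\X^-\neq\R^n$.
\end{proof}

\begin{example}\label{Ex:triple}
Let $n=3$, and take the plant without mean-field terms given by
\[
Ae_1=e_2,\quad Ae_2=e_3,\quad Ae_3=0,\quad C=\sigma I_3,\quad B_0=(0_{3\times3},e_1),\quad D_0=(I_3,0).
\]
The regulator alone controls it exactly, but $\X^-=\Span\{e_1,e_2\}$. Add one agent with $B_1=\wh B_1=e_3$, $\ul D_1=0$ and
\[
J_1=\int_0^T\big(|\E x_1-\E x_3|^2+\E|u_1|^2\big)\dd s,
\]
where $x_1,x_3$ are coordinates of the state. Then $\eta^\m=(0,-\sinh s,\cosh s)^\top$ and $\xi_1^\m=\sinh(s)e_3$ solve \eqref{ode}. So $\X=\X^-$, and controllability is lost.

For $\sigma\neq0$, no time-invariant population without mean-field terms and with all $D_i=0$ ($i\ge1$) can do this. For such a population, $I+\sigma^{-1}\mathbf C$ is the projection on the first block, so $\X\times\{0\}\subset\mathscr V$. Applying $\mathbf A$ gives $A\X\subset\X$, and since $e_1\in\X$, we get $\X=\R^3$.
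\end{example}

\section{Classification of the two-layer systems}\label{S:sol}

For a time-invariant plant satisfying (H2), every population obeys
\[
\X^-\subset\X\subset\X^+ .
\]
The lower bound is attained by one suitably chosen agent. Under (H3), the upper bound is attained by generic state weights, whatever the channels and control weights are. Neither bound involves the agents' costs. For prescribed channels, Theorems \ref{T:gen} and \ref{T:match} combine as follows.

\begin{corollary}
Let Assumptions (H1)--(H6) hold, and let $\mathcal Q_c$ be the set of $\mathbf Q\in\mathcal Q$ for which the MF-GBCS is exactly controllable.
\begin{enumerate}[(i).]
\item If the subspace $\X^+$ in \eqref{Xplus} is not $\R^n$, then $\mathcal Q_c$ is empty.
\item If $(\wh A,\wh B_0)$ is controllable and \eqref{match} holds, then $\mathcal Q_c=\mathcal Q$.
\item In every other case, $\mathcal Q_c$ is an open dense proper subset of $\mathcal Q$.
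\end{enumerate}
\end{corollary}

Two questions are not settled here. The first is whether a single time-invariant agent can always attain $\X=\X^-$; Theorem \ref{T:worst}(ii) removes one prescribed direction at a time. The second is the form that Theorem \ref{T:match} takes without (H6), or when only constant weights are allowed.

\end{document}
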